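\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}[defn]{Proposition}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{remark}[defn]{Remark}
\newtheorem{setup}[defn]{Notation}
\newtheorem{ass}[defn]{Assumption}
\newtheorem{ex}[defn]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\hhh}{\mathscr{H}}
\newcommand{\mmm}{\mathscr{M}}
\newcommand{\aaa}{\mathscr{A}}
\newcommand{\ooo}{\mathscr{O}}
\newcommand{\uuu}{\mathcal{U}}
\newcommand{\xxx}{\mathcal{X}}
\newcommand{\ddd}{\mathcal{D}}
\DeclareMathOperator{\AF}{AF}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator*{\argmin}{argmin}

\title{\Large\bf Arbitrage-Free Regularization in a Generalized HJM-type Framework Without $\Gamma$-Convergence}
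\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios and Hyndman use $\Gamma$-convergence to approximate the arbitrage-free factor-model closest to a given one by minimizers of penalized problems. We replace their argument by one estimate, which needs only H\"older's inequality and the extreme value theorem. The setting is theirs: the loss has compact sublevel sets, the arbitrage-free models form a non-empty closed set, and the penalty, which vanishes on that set, integrates a continuous process detecting the drift against a measure of full support. We prove that a closest model exists and give a necessary and sufficient condition for the optimal values to converge. The condition holds for the penalty built from the drift itself, and for every lower semi-continuous penalty. For such penalties the penalized minimizers exist and approach the set of closest models. Examples show that two more literal readings of the original statement are false: the values need not converge for an arbitrary penalty, and the sets of minimizers need not have a limit.
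\end{abstract}

\noindent{\itshape Keywords:} Arbitrage-Free Regularization, HJM Models, Penalty Methods, Model Selection.

\section{Introduction}

In the framework of \cite{HJM}, bond prices are read off a randomly evolving forward-rate curve, and absence of arbitrage becomes a restriction on the drift of that curve. Practitioners usually describe the curve by a few factors, as in \cite{NS}. Many such descriptions violate the drift restriction \cite{Fil}, and corrections such as \cite{AFNS} are tailored to one family of curves.

A general correction was proposed by Kratsios and Hyndman \cite{KH}. They search a hypothesis class for the model nearest to a given one under which all prices are local martingales, and they relax this constraint to a penalty of strength $\lambda$. Their main result, \cite[Theorem 2.5]{KH}, relates the penalized problems to the constrained one as $\lambda\uparrow\infty$. Recent neural term-structure models with no-arbitrage restrictions include \cite{GH,LG}.

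The proof in \cite{KH} passes from $L^\lambda$ to $L^\infty$ norms, identifies a monotone $\Gamma$-limit and its relaxation, perturbs it by the loss, checks equicoercivity, and applies the fundamental theorem of $\Gamma$-convergence. The purpose of this paper is to remove all of these steps. The penalty grows at least linearly in $\lambda$. If it is lower semi-continuous, it is also bounded away from zero on every compact set that contains no arbitrage-free model. Such a set therefore contains no competitive model once $\lambda$ is large. One choice of the set gives the convergence of the values, and another gives that of the minimizers. No result of \cite{KH} is used.

\subsection{Background}

Two It\^o formulas are recalled, because they are needed to define the penalty. Earlier work on penalty methods is discussed afterwards. Processes live on a stochastic base $(\Omega,\mathcal F,\{\mathcal F_t\}_t,\pp)$ satisfying the usual conditions, and $I\triangleq[0,\infty)$.

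\subsubsection{Functional It\^o Calculus}

Write $\ddd$ and $\Delta$ for the horizontal and vertical derivatives of a non-anticipative functional, and $\mathbb C^{1,2}_b$ for the class in \cite[Definition 3.6]{CF}. It is part of that definition that, for $G\in\mathbb C_b^{1,2}$ and fixed $t$, the maps $\ddd G_t$, $\Delta G_t$ and $\Delta^2G_t$ are continuous for uniform convergence of paths on $[0,t]$.

Suppose that $G\in\mathbb C^{1,2}_b$ depends predictably on its second argument, that is, $G_t(x_t,v_t)=G_t(x_t,v_{t-})$. Let $Y$ be a continuous real semi-martingale with quadratic variation $\int_0^tQ_s\,ds$, where $Q$ is c\`adl\`ag. Then \cite[Theorem 4.1]{CF} states that
\begin{equation}\label{eq_functional}
dG_t(Y,Q)=\Big(\ddd G_t(Y,Q)+\tfrac12Q_t\,\Delta^2G_t(Y,Q)\Big)dt+\Delta G_t(Y,Q)\,dY_t .
\end{equation}

\subsubsection{Stochastic Differential Geometry}

Let $\mmm$ be a $d$-dimensional manifold with a smooth family of Riemannian metrics $g_t$. Let $\beta$ be a continuous $\mmm$-valued semi-martingale with horizontal lift $U$ and $\rr^d$-valued anti-development $b$. By \cite[Corollary 3.6]{GPT}, every smooth $h:I\times\mmm\to\rr$ satisfies
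\begin{equation}\label{eq_geometric}
dh(t,\beta_t)=\partial_th\,dt+\sum_{i}(U_te_i)h\,db^i_t+\frac12\sum_{i,j}\Hess^{g_t}h(U_te_i,U_te_j)\,d\langle b^i,b^j\rangle_t .
\end{equation}
The formula extends to $h\in C^{1,2}$ by localization and mollification. On Euclidean space it is the ordinary It\^o formula.

\subsubsection{Penalty Methods}

Exterior penalties go back to \cite{Courant,Zangwill}. The textbook convergence proof, found in \cite[Chapter 13]{LY}, concerns increasing multiples of one fixed penalty. It compares successive minimizers and then passes to the limit along a convergent subsequence, once for feasibility and once for optimality. A recent result of this type for neural pricing models is \cite[Proposition 3.13]{Seow}.

The proof below belongs to this tradition, and the general principle is not new. Deleting a neighbourhood of the optimizers from a compact set is a classical device. It appears in the consistency proof of \cite{Wald} and, for exact penalties, in \cite{Dol1}. Our criterion for the values is an analogue of the known criteria for a zero duality gap; see \cite{Dol2}. The contribution here is to reduce the theorem of \cite{KH}, whose penalty changes shape with $\lambda$, to one estimate of this kind, and to determine when that theorem holds. Compared with the textbook proof, the estimate treats values and minimizers together, takes no limit along minimizers, and gives an explicit threshold for $\lambda$.

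\subsection{The Arbitrage-Free Regularization Problem}

Assets are indexed by a non-empty Borel set $\uuu\subseteq\rr^D$. A factor-model is a function $\phi:I\times\mmm\times\uuu\to\rr$, and it generates the prices
\[
X^\phi_t(u)\triangleq S_t\big(\phi^u,[\phi^u];u\big),\qquad \phi^u_t\triangleq\phi(t,\beta_t,u).
\]
As in \cite{CF}, the second argument $[\phi^u]$ is the density of the quadratic variation of $\phi^u$. Fix a hypothesis class $\hhh$, a reference model $\varphi$ and a loss $\ell$. The arbitrage-free models are the elements of
\[
\aaa\triangleq\big\{\phi\in\hhh:\ X^\phi(u)\text{ is a $\pp$-local martingale for every }u\in\uuu\big\}.
\]
The two problems to be compared are
\begin{gather}
\argmin_{\phi\in\aaa}\ \ell(\varphi-\phi),\tag{AFProj}\label{AFProj}\\
\argmin_{\phi\in\hhh}\ \ell(\varphi-\phi)+\AF^\lambda(\phi),\qquad\lambda\ge2,\tag{AFReg}\label{AFReg}
\end{gather}
where $\AF^\lambda$ is the penalty of Definition~\ref{def_penalty} below.

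Three assertions are made in \cite[Theorem 2.5]{KH}. Theorem~\ref{thm_main} treats them in the same order.
\begin{enumerate}[(i)]
\item \emph{Problem \eqref{AFProj} has a solution.} This is proved as stated.
\item \emph{The value of \eqref{AFReg} tends to that of \eqref{AFProj}.} This is proved for the drift penalty constructed in \cite{KH}, and for every penalty whose integrand is continuous in the model. For an arbitrary penalty it is false (Example~\ref{ex_values}), and we identify exactly the penalties for which it is true.
\item \emph{For lower semi-continuous penalties, the limit of the argmin is the argmin of the limit.} This is proved in the sense that $\Gamma$-convergence provides: minimizers have convergent subsequences, and all their limits solve \eqref{AFProj}. Full convergence follows when that solution is unique. As an unrestricted identity of sets the assertion is false (Example~\ref{ex_sets}), but we prove the identity for suitable sets of near-minimizers.
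\end{enumerate}
All references to \cite{KH} are to its version of December 5, 2019. The journal version has not been consulted.

\begin{setup}
Put $f(\phi)\triangleq\ell(\varphi-\phi)$ and $F_\lambda\triangleq f+\AF^\lambda$. Sublevel sets such as $\{f\le c\}$ are taken in $\hhh$, and $\inf\emptyset=\infty$. The space $C^{1,2,2}(I\times\mmm\times\uuu)$ carries the topology of locally uniform convergence of functions and their derivatives, up to order one in time and two in the other variables.
\end{setup}

\begin{ass}\label{ass_standing}
The following are in force throughout.
\begin{enumerate}[(i)]
\item The factor process $\beta$ is defined for all $t\in I$ and has a fixed initial frame. Its anti-development solves $db_t=a(t,b_t)dt+\sigma(t,b_t)dW_t$, where $a,\sigma$ are Lipschitz, $b_0$ is fixed and $W$ is a $d$-dimensional Brownian motion.
\item The class $\hhh$ lies in a Banach space $\xxx$ that embeds continuously in $C^{1,2,2}(I\times\mmm\times\uuu)$. It carries the metric of either one of these two spaces.
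\item Each $S(\cdot,\cdot;u)$ is in $\mathbb C_b^{1,2}$ and depends predictably on its second argument.
\item $\mu$ is a Borel probability measure on $I\times\uuu$ with full support.
\item $f:\hhh\to[0,\infty)$ is lower semi-continuous and coercive, meaning that every $\{f\le c\}$ is compact.
\end{enumerate}
\end{ass}

These are the standing hypotheses of \cite{KH}, with the unused ones omitted. Full support is what allows the essential supremum to be replaced by the supremum in their proof. Coercivity has the meaning given to it in their proof of \cite[Theorem 3.1]{KH}, and Example~\ref{ex_coercive} shows that growth at infinity would not be enough.

Section~\ref{s_general} constructs the penalty and proves the theorem. Section~\ref{s_examples} contains the examples.

\section{A Direct Solution to \eqref{AFReg} and \eqref{AFProj}}\label{s_general}

The penalty measures the drift of the prices, so that drift is computed first. Put $\Sigma^k_t\triangleq U_t\sigma(t,b_t)e_k$. By \eqref{eq_geometric}, $d\phi^u_t=\alpha^u_t\,dt+\gamma^u_t\cdot dW_t$, where
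\begin{equation}\label{eq_coefficients}
\alpha^u_t\triangleq\partial_t\phi+\big(U_ta(t,b_t)\big)\phi+\frac12\sum_{k=1}^d\Hess^{g_t}\phi(\Sigma_t^k,\Sigma_t^k),
\qquad \gamma^u_t\triangleq\big(\Sigma^k_t\phi\big)_{k=1}^d,
\end{equation}
and the derivatives are evaluated at $(t,\beta_t,u)$. In particular $[\phi^u]=|\gamma^u|^2$. With the derivatives of $S$ evaluated at $(\phi^u,[\phi^u];u)$, define
\begin{equation}\label{eq_drift}
R^u_t(\phi)\triangleq\ddd S_t+\alpha^u_t\,\Delta S_t+\tfrac12|\gamma^u_t|^2\,\Delta^2S_t .
\end{equation}
The process $|R|$ is the one denoted by $\underline\Lambda$ in \cite{KH}, written here without coordinates.

\begin{prop}[Drift Condition]\label{prop_drift}
A model $\phi\in\hhh$ belongs to $\aaa$ if and only if, for each $u\in\uuu$, $R^u(\phi)=0$ holds $dt\otimes\pp$-almost everywhere.
\end{prop}
\begin{proof}
By \eqref{eq_functional}, $X^\phi_t(u)-\int_0^tR^u_s(\phi)\,ds$ is a continuous local martingale. So $X^\phi(u)$ is a local martingale exactly when $\int_0^tR^u_s(\phi)\,ds$ is one. This integral is continuous, has finite variation and starts at $0$. It is therefore a local martingale exactly when it vanishes identically.
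\end{proof}

\begin{defn}[Arbitrage-Penalty]\label{def_penalty}
Let $\Lambda^u(\phi)$, for $\phi\in\hhh$ and $u\in\uuu$, be adapted $[0,\infty)$-valued processes, and set
\[
\AF^\lambda(\phi)\triangleq\lambda\,\mathbb E\Big[\|\Lambda(\phi)\|_{L^\lambda(\mu)}\Big]\in[0,\infty],\qquad\lambda\ge2 .
\]
This family is an \emph{arbitrage-penalty} if
\begin{enumerate}[(a)]
\item for all $\phi,t,u$, almost surely, $\Lambda^u_t(\phi)=0$ implies $R^u_t(\phi)=0$;
\item every $\AF^\lambda$ vanishes on $\aaa$.
\end{enumerate}
The choice $\Lambda=|R|$ is called the \emph{drift penalty}.
\end{defn}

Condition (a) is \cite[Definition 2.2]{KH}. Condition (b) is imposed in \cite[Section 1.2]{KH}, where \eqref{AFReg} is introduced. The remaining hypotheses are those of \cite[Assumption 2.4]{KH}.

\begin{ass}\label{ass_main}\hfill
\begin{enumerate}[(i)]
\item For each $\phi\in\hhh$, the map $(t,u)\mapsto\Lambda^u_t(\phi)$ is almost surely continuous.
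\item The set $\aaa$ is non-empty and closed in $\hhh$.
\end{enumerate}
\end{ass}

By (i), $\Lambda(\phi)$ is jointly measurable, so $\AF^\lambda$ is well defined. Only the first part of the next proposition enters the main argument. The other two parts show that natural penalties are lower semi-continuous.

\begin{prop}\label{prop_penalty}
Suppose that Assumption~\ref{ass_main} (i) holds.
\begin{enumerate}[(i)]
\item Every arbitrage-penalty is strictly positive on $\hhh\setminus\aaa$.
\item Suppose that, for each $\phi\in\hhh$ and almost every $\omega$, all the maps $\psi\mapsto\Lambda^u_t(\psi)(\omega)$ are lower semi-continuous at $\phi$. Then every $\AF^\lambda$ is lower semi-continuous.
\item The drift penalty is an arbitrage-penalty, and it is lower semi-continuous for every $\lambda$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $\AF^\lambda(\phi)=0$. Almost surely, the continuous function $\Lambda(\phi)$ vanishes $\mu$-almost everywhere, and hence everywhere, because $\mu$ has full support. By (a), $R^u_t(\phi)=0$ almost surely for each $(t,u)$. Tonelli's theorem and Proposition~\ref{prop_drift} give $\phi\in\aaa$.

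(ii) Given $\phi_n\to\phi$, apply Fatou's lemma under $\mu$ and then under $\pp$.

(iii) Condition (a) is trivial. If $\phi\in\aaa$, then almost surely $R^u_t(\phi)=0$ for almost every $t$ and every $u$ in a countable dense subset of $\uuu$. Continuity gives $R(\phi)\equiv0$ almost surely, which proves (b).

Now let $\phi_n\to\phi$, and fix $\omega,t,u$. The derivatives in \eqref{eq_coefficients} converge uniformly on the compact set $\{(s,\beta_s(\omega),u):s\le t\}$, and their coefficients are continuous in $s$ and independent of $n$. Thus the paths $\phi_n^u$ and the corresponding $\alpha^u$ and $\gamma^u$ converge uniformly on $[0,t]$. The derivatives of $S$ are continuous at fixed times, so $R^u_t(\phi_n)\to R^u_t(\phi)$, and (ii) applies.
\end{proof}

The main result can now be stated and proved.

\begin{thrm}\label{thm_main}
Let $\{\AF^\lambda\}_{\lambda\ge2}$ be an arbitrage-penalty, and let Assumptions~\ref{ass_standing} and~\ref{ass_main} hold.
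\begin{enumerate}[(i)]
\item Problem \eqref{AFProj} has a minimizer. Denote its value by $m$ and its set of minimizers by $\ooo$.
\item The identity $\lim_{\lambda\uparrow\infty}\inf_\hhh F_\lambda=m$ holds if and only if
\begin{equation}\label{eq_criterion}
\text{for every $c<m$ there is a $q\ge2$ with }\inf_{\{f\le c\}}\AF^q>0 .
\end{equation}
It holds whenever $\AF^q$ is lower semi-continuous for some $q\geq2$. In particular, it always holds for the drift penalty.
\item Suppose that every $\AF^\lambda$ is lower semi-continuous, and put $K_\lambda\triangleq\{F_\lambda\le m\}$. Then the set $\ooo_\lambda$ of minimizers of \eqref{AFReg} is non-empty for every $\lambda\geq 2$, and every open set $V\supseteq\ooo$ satisfies
\begin{equation}\label{eq_inclusion}
\ooo\cup\ooo_\lambda\subseteq K_\lambda\subseteq V\qquad\text{for all large }\lambda .
\end{equation}
Consequently, if $\lambda_n\to\infty$ and $\phi_n\in\ooo_{\lambda_n}$, then $(\phi_n)$ has a convergent subsequence and all its cluster points lie in $\ooo$. Moreover $K_\lambda\to\ooo$ in Hausdorff distance, and $\ooo_\lambda\to\ooo$ as well if $\ooo$ is a singleton.
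\end{enumerate}
\end{thrm}
\begin{proof}
(i) Choose $\phi_0\in\aaa$ and minimize $f$ on the non-empty compact set $\aaa\cap\{f\le f(\phi_0)\}$.

\smallskip
\emph{The estimate.} The penalty is non-negative and vanishes on $\aaa$, so $\ooo\subseteq K_\lambda\subseteq\{f\le m\}$. Since $\mu$ is a probability measure, H\"older's inequality gives $\AF^\lambda\ge(\lambda/q)\AF^q$ for $\lambda\ge q$. Hence, for any $C\subseteq\hhh$,
\begin{equation}\label{eq_estimate}
\AF^q\ge\delta>0\ \text{ on }C\quad\Longrightarrow\quad F_\lambda>m\ \text{ on }C\ \text{ for all }\lambda>q\max\{1,m/\delta\}.
\end{equation}
If $\AF^q$ is lower semi-continuous, then such a $\delta$ exists for every compact $C$ disjoint from $\aaa$. Indeed, $\AF^q$ is positive on $C$ by Proposition~\ref{prop_penalty} (i), and it attains its infimum there unless $C$ is empty.

\smallskip
(ii) Let $c<m$ and take $C=\{f\le c\}$, which is compact and disjoint from $\aaa$. Thus lower semi-continuity of one $\AF^q$ implies \eqref{eq_criterion}. Under \eqref{eq_criterion}, the estimate gives $F_\lambda>m$ on $C$ for large $\lambda$, while $F_\lambda\ge f>c$ off $C$. So $c\le\inf F_\lambda\le m$ for large $\lambda$, as required. If instead \eqref{eq_criterion} fails at $c$, then $\inf F_\lambda\le c+\inf_C\AF^\lambda=c$ for every $\lambda$.

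\smallskip
(iii) The set $K_\lambda$ is a non-empty closed subset of the compact set $\{f\le m\}$. So $F_\lambda$ attains its minimum, and $\ooo_\lambda\subseteq K_\lambda$. Take $C=\{f\le m\}\setminus V$. It is compact, and it is disjoint from $\aaa$ because $\aaa\cap\{f\le m\}=\ooo$. The estimate gives $K_\lambda\cap C=\emptyset$ for large $\lambda$, which is \eqref{eq_inclusion}. The consequences follow by taking for $V$ the $\varepsilon$-neighbourhoods of the closed set $\ooo$, since every $\phi_n$ lies in the compact set $\{f\le m\}$.
\end{proof}

\begin{remark}
The set $K_\lambda$ consists of the $\varepsilon_\lambda$-minimizers of $F_\lambda$, where $\varepsilon_\lambda\triangleq m-\inf F_\lambda$. In the situation of (iii), $\varepsilon_\lambda\to0$. Limit and argmin therefore commute, as an identity of sets, once this vanishing tolerance is allowed.
\end{remark}

\begin{remark}
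The wording of \cite[Assumption 2.4 (i)]{KH} refers both to the map $(t,u)\mapsto\Lambda^u_t(\phi)$ and to the topology of $\hhh$. Only continuity in $(t,u)$ is used there, and only that is assumed above. If the assumption is read as requiring continuity in $\phi$ too, then Proposition~\ref{prop_penalty} (ii) applies, and the values converge for every admissible penalty.
\end{remark}

It remains to show that the qualifications in Theorem~\ref{thm_main} are necessary.

\section{Arbitrage-Free Regularization for Linear Factor-Models}\label{s_examples}

Take $\mmm=\rr$, $\beta=W$, $\uuu=[0,1]$ and $d\mu=e^{-t}dt\,du$. Let $S$ return the current value of its first argument, so that $X^\phi_t(u)=\phi^u_t$. In the first two examples, $\xxx$ consists of the models $\phi(t,\beta,u)=x+yt$, identified with points $(x,y)\in\rr^2$. The loss is the norm $|x|+|y|$, and $\varphi=(0,1)$. Then
\[
R^u_t(x,y)=y,\qquad\aaa=\hhh\cap\{y=0\},\qquad f(x,y)=|x|+|y-1| .
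\]
Each class $\hhh$ below is closed and unbounded and contains $\varphi$, and all the models are integrable to every power against $e^{-t}dt\,du$. Thus these two examples also satisfy the hypotheses of \cite{KH} that were omitted from Assumption~\ref{ass_standing}.

\begin{ex}[The values need not converge]\label{ex_values}
Let $\hhh=\{(0,y):y\in\rr\}$. Define $\Lambda$, constant in $(\omega,t,u)$, by
\[
\Lambda(0,y)\triangleq|y|\,|y-1|\quad(y\ne1),\qquad\Lambda(0,1)\triangleq1 .
\]
It vanishes exactly when $R$ does, so $\AF^\lambda=\lambda\Lambda$ is an arbitrage-penalty, and Assumption~\ref{ass_main} holds. Here $m=1$. However, $F_\lambda(0,y)=|y-1|(1+\lambda|y|)$ for $y\ne1$, so $\inf F_\lambda=0$ for every $\lambda$.
\end{ex}

The proof in \cite{KH} identifies the $\Gamma$-limit of the increasing family $\AF^\lambda$ with the lower semi-continuous envelope of its supremum. In general the $\Gamma$-limit is the supremum of the envelopes \cite[Proposition 5.4]{DalMaso}. In Example~\ref{ex_values} these two functions take the values $\infty$ and $0$ at $\varphi$.

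\begin{ex}[The sets of minimizers need not converge]\label{ex_sets}
Use the drift penalty, which is the continuous function $\AF^\lambda(x,y)=\lambda|y|$. Choose signs $\epsilon_n\in\{-1,1\}$, put $s_n\triangleq1/(2n)$ and $\phi_n\triangleq(\epsilon_n(1-s_n),s_n^2)$, and let
\[
\hhh\triangleq\{\phi_n:n\ge1\}\cup\{(1,0),(-1,0)\}\cup\{(0,y):y\ge1\}.
\]
Then $\ooo=\{(1,0),(-1,0)\}$ and $m=2$. On the ray $F_\lambda\ge\lambda\ge2$, whereas
\[
F_\lambda(\phi_n)=2-s_n+(\lambda-1)s_n^2
\]
is less than $2$ for large $n$. So every penalized minimizer is one of the $\phi_n$.

If all $\epsilon_n=1$, the solution $(-1,0)$ stays at distance more than $1$ from every $\ooo_\lambda$. Suppose instead that $\epsilon_n=(-1)^n$. The quadratic $2-s+ns^2$ is minimized only at $s_n$, so $\ooo_{n+1}=\{\phi_n\}$. These points approach the two solutions alternately, and no selection of minimizers converges as $\lambda\uparrow\infty$.
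\end{ex}

\begin{ex}[Growth of the loss does not give existence]\label{ex_coercive}
Let $\xxx$ be the Hilbert sum of the line spanned by the unit vector $\varphi=t$ and the Sobolev space $H^3(0,1)$ of functions of $u$. Let $(e_n)$ be orthonormal in $H^3(0,1)$, let $\ell$ be the norm, and give the closed set
\[
\hhh\triangleq\{\varphi\}\cup\{re_n:n\ge1,\ r\ge1+1/n\}
\]
the norm topology. Then $\aaa=\hhh\setminus\{\varphi\}$ is closed, and $f(re_n)=\sqrt{1+r^2}$. The infimum $\sqrt2$ over $\aaa$ is not attained. Hence compactness in Assumption~\ref{ass_standing} (v) cannot be weakened to boundedness.
\end{ex}

\section{Conclusion}

Under Assumptions~\ref{ass_standing} and~\ref{ass_main}, the relation between \eqref{AFReg} and \eqref{AFProj} follows from the estimate \eqref{eq_estimate}, applied to two compact sets. The set $\{f\le c\}$ shows that the values converge exactly under \eqref{eq_criterion}. The set $\{f\le m\}\setminus V$ shows that, for lower semi-continuous penalties, the minimizers approach the closest arbitrage-free models. The drift penalty is always lower semi-continuous, so both conclusions hold for it with no further hypothesis. The examples of Section~\ref{s_examples} rule out the stronger literal readings of \cite[Theorem 2.5]{KH}.

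\end{document}
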